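\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\bar{X}^{l,u}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}

\title{A Short Convex Hull Proof for Cardinality Constrained\\ Multilinear Sets with Two Monomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle\allowdisplaybreaks

\begin{abstract}
Linearizing a binary polynomial optimization problem leads to the multilinear set. Chen, Dash and G\"unl\"uk described the convex hull of this set for two monomials and a two-sided cardinality constraint, using two auxiliary variables and ten exponential families of inequalities. We give a short, self-contained proof of their theorem. After adding slack elements and passing to barycentric coordinates, the ten families become one inequality and a variant of it. A greedy construction then shows that no hyperplane separates a solution of the system from the convex hull. The proof needs no classification of facets and no separate treatment of degenerate instances.
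\end{abstract}
\noindent\textbf{\textit{Keywords---}} multilinear set, cardinality constraint, convex hull, greedy algorithm

\section{Introduction}
A binary polynomial optimization problem can be turned into an integer linear program by giving each monomial its own variable \cite{fortet}. If the monomials have supports $S_1,\ldots,S_m\subseteq\{1,\ldots,n\}$, then the old and new variables together range over the \emph{multilinear set}
\[
Y=\Big\{(\delta,x)\in\{0,1\}^{m+n}:\ \delta_i=\prod_{j\in S_i}x_j,\ i=1,\ldots,m\Big\}.
\]
Explicit descriptions of $\conv(Y)$ are known for special families of supports. Crama and Rodr\'iguez-Heck \cite{crama} settled the case $m=2$ by means of their 2-link inequalities, and Del Pia and Khajavirad \cite{delpia} treated classes of acyclic hypergraphs.

Side constraints make the convex hull harder to describe. Fischer, Fischer and McCormick handled a matroid constraint when the supports are nested \cite{ffm1} or consist of all subsets of a fixed set \cite{ffm2}. The constraint $L\le\sum_jx_j\le U$ gives the \emph{cardinality constrained multilinear set} (CCMS). Chen, Dash and G\"unl\"uk determined its convex hull for nested supports \cite{nested} and, with two auxiliary variables, for $m=2$ \cite{two}. Formulations with many more auxiliary variables can be obtained from disjunctive programming \cite{balas,nested} or knowledge compilation \cite{capelli}.

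Our subject is the theorem for $m=2$, of which the only proof we know is that of \cite{two}. It starts from a structure theorem for the facets of so-called proper families \cite{nested} and computes the affine hull. It then derives twelve auxiliary families of inequalities and identifies the candidate facets in seventeen cases for each of two signs. Instances that are not proper are finally realized as faces of larger ones.

The proof given here uses no result of \cite{nested,two} and has three steps. First, we add $U-L$ slack elements, which turns the inequalities for one cardinality bound into those for the other. Second, we express $\delta$ in barycentric coordinates. In these coordinates the inequalities have a common form, and one short table shows that they imply a weighted rank inequality. Third, for any linear objective, we average at most five greedy solutions to obtain a point of the convex hull that is at least as good as a given solution of the system.

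Several ingredients have earlier sources. The third step adapts Edmonds' greedy argument for polymatroids \cite{edmonds}, and the greedy solutions for fixed $\delta$ also underlie \cite[Lemma 4]{nested}. Slack elements are the usual way to view a generalized polymatroid as a projected base polyhedron \cite{fujishige}; the reverse reduction is used in \cite{nested,two} for $L=U$. Treating $\delta$ as a vector of weights is the Cayley embedding viewpoint on disjunctions (see \cite{vielma}). The numbers $r_s(Q)$ of Section~\ref{sec:rank}, and the device of enlarging $Q$ by a block that it misses, occur in \cite[Section 3.1]{two}.

Following \cite{two}, we complement the variables and work with $z_j=1-x_j$, $l=n-U$ and $u=n-L$. Section~\ref{sec:prelim} states the inequalities, rewrites them and checks their validity. Section~\ref{sec:rank} derives the rank inequality, and Section~\ref{sec:hull} proves the theorem.

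\section{Preliminaries}\label{sec:prelim}
Let $J$ be a set of $n\ge1$ elements, let $S_1,S_2$ be any subsets of $J$, and let $0\le l\le u$ be integers. We write $z(Q)=\sum_{j\in Q}z_j$, and $\chi^Q$ denotes the incidence vector of $Q$. Throughout, $(i,k)$ stands for either $(1,2)$ or $(2,1)$.

\subsection{The extended formulation}
Let $S_0=S_1\cap S_2$ and $S_3=S_1\cup S_2$. The set $S_3$ is the disjoint union of three possibly empty \emph{blocks}
\begin{equation}
B_0=S_0,\qquad B_1=S_1\setminus S_0,\qquad B_2=S_2\setminus S_0.
\end{equation}
With empty products equal to $1$, the set to be convexified is
\begin{equation}
\bX=\Big\{(\delta,z)\in\{0,1\}^4\times\{0,1\}^J:\ \delta_s=\prod_{j\in S_s}(1-z_j)\text{ for }s=0,1,2,3,\ \ l\le z(J)\le u\Big\}.
\end{equation}
We list the inequalities of \cite{two} under their original numbers. The elementary ones are
\begin{align}
\delta_0&\le1,\label{first}\\
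\delta_3&\ge0,\\
\delta_3&\le\delta_i,&&i\in\{1,2\},\\
\delta_1+\delta_2&\le\delta_0+\delta_3,\label{lastdelta}\\
z(J)&\le u,\\
z_j+\delta_s&\le1,&&j\in S_s,\ s\in\{0,1,2\},\label{zdelta}\\
z_j&\le1,&&j\in J,\label{zone}\\
z(B_0)&\ge1-\delta_0,\label{cover0}\\
z(B_i)&\ge\delta_0-\delta_i,&&i\in\{1,2\},\label{coveri}\\
z_j&\ge0,&&j\in J,\\
z(J)&\ge l.\label{lastbasic}
\end{align}
For every $Q\subseteq J$ and both choices of $(i,k)$, the upper bound $u$ contributes
\begin{align}
z(Q)+(u-|Q\setminus S_0|)\delta_0+|Q\cap B_1|\delta_1+|Q\cap B_2|\delta_2&\le u&&\text{if }|Q\setminus S_0|\le u,\label{u1}\\
z(Q)+\sum_{s=1}^2(u-|Q\setminus S_s|)\delta_s+(|Q\setminus S_0|-u)\delta_3&\le u,\label{u2}\\
z(Q)+\delta_0-\delta_i+(u-1-|Q\setminus S_k|)\delta_k+\delta_3&\le u&&\text{if }Q\cap B_i=\emptyset,\label{u3}\\
z(Q)+(u-|Q\setminus S_k|)\delta_k+|Q\cap B_i|\delta_3&\le u&&\text{if }|Q\setminus S_k|\le u,\label{u4}\\
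z(Q)+(u-|Q\setminus S_3|)\delta_3&\le u&&\text{if }|Q\setminus S_3|\le u,\label{u5}
\end{align}
and the lower bound $l$ contributes
\begin{align}
-z(Q)+(l+|Q\cup S_0|-n)\delta_0+|B_1\setminus Q|\delta_1+|B_2\setminus Q|\delta_2&\le0&&\text{if }|Q\cup S_0|\ge n-l,\label{l1}\\
-z(Q)+\sum_{s=1}^2(l+|Q\cup S_s|-n)\delta_s+(n-|Q\cup S_0|-l)\delta_3&\le0,\\
-z(Q)+\delta_0-\delta_i+(l+|Q\cup S_k|-1-n)\delta_k+\delta_3&\le0&&\text{if }B_i\subseteq Q,\\
-z(Q)+(l+|Q\cup S_k|-n)\delta_k+|B_i\setminus Q|\delta_3&\le0&&\text{if }|Q\cup S_k|\ge n-l,\\
-z(Q)+(l+|Q\cup S_3|-n)\delta_3&\le0&&\text{if }|Q\cup S_3|\ge n-l.\label{last}
\end{align}

\subsection{Barycentric coordinates and the elementary inequalities}
Set $S_*=\emptyset$. For $s\in\{*,0,1,2,3\}$, we say that $G\subseteq J$ has \emph{pattern} $s$ if it is disjoint from $S_s$ and meets each block that $s$ \emph{requires} in the following table.
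\begin{center}
\begin{tabular}{cccl}
\toprule
pattern $s$ & required blocks & $d^s$ & weight $\lambda_s$\\
\midrule
$*$ & $B_0$ & $(0,0,0,0)$ & $1-\delta_0$\\
$0$ & $B_1,B_2$ & $(1,0,0,0)$ & $\delta_0-\delta_1-\delta_2+\delta_3$\\
$1$ & $B_2$ & $(1,1,0,0)$ & $\delta_1-\delta_3$\\
$2$ & $B_1$ & $(1,0,1,0)$ & $\delta_2-\delta_3$\\
$3$ & none & $(1,1,1,1)$ & $\delta_3$\\
\bottomrule
\end{tabular}
\end{center}
Every $G\subseteq J$ has exactly one pattern $s$, and $d^s$ lists the values of the four monomials at $z=\chi^G$. For any $\delta\in\R^4$, the weights in the last column satisfy
\[
\sum_s\lambda_s=1,\qquad\sum_s\lambda_sd^s=\delta.
\]
Inequalities \eqref{first}--\eqref{lastdelta} say that $\lambda\ge0$. Inequalities \eqref{zdelta} and \eqref{zone} give
\begin{equation}\label{box}
z_j\le\sum_{s:\,j\notin S_s}\lambda_s,
\end{equation}
since the right-hand side is $1-\delta_b$ for $j\in B_b$ and $1$ for $j\notin S_3$. Inequalities \eqref{cover0} and \eqref{coveri} say that $z(B_b)$ is at least the total weight $\mu_b$ of the patterns requiring $B_b$:
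\begin{equation}\label{cover}
z(B_b)\ge\mu_b,\qquad\text{where}\quad\mu_0=\lambda_*,\quad\mu_1=\lambda_0+\lambda_2,\quad\mu_2=\lambda_0+\lambda_1.
\end{equation}

\subsection{A common form for the remaining inequalities}
Let $D$ be a set of $u-l$ new \emph{slack elements}, and let $N=J\cup D$. Whenever $(\delta,z)$ satisfies \eqref{first}--\eqref{lastbasic}, we extend $z$ to $N$ by dividing $u-z(J)$ equally among the elements of $D$. Then
\[
z\in[0,1]^N,\qquad z(N)=u,
\]
and \eqref{box} holds for all $j\in N$. This is also true when $l=u$ and $D=\emptyset$. Call $Q\subseteq N$ \emph{admissible} if it contains all of $D$ or none of it. For a set $K$ of patterns, define
\[
F_K(Q)=z(Q)+\sum_{s\in K}(u-|Q\setminus S_s|)\lambda_s.
\]

\begin{prop}\label{prop:form}
Let $(\delta,z)$ satisfy \eqref{first}--\eqref{lastbasic}.
\begin{enumerate}
\item[(i)] Inequalities \eqref{u1}--\eqref{last} for $Q\subseteq J$ are the same as inequalities \eqref{u1}--\eqref{u5} for admissible $Q\subseteq N$.
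\item[(ii)] Inequalities \eqref{u1}, \eqref{u2}, \eqref{u4} and \eqref{u5} read $F_K(Q)\le u$ with $K=\{0,1,2,3\}$, $\{1,2,3\}$, $\{k,3\}$ and $\{3\}$, respectively. Inequality \eqref{u3} reads $F_{\{k,3\}}(Q)+\lambda_0\le u$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) The subsets of $N$ containing $D$ are the sets $\bar Q=N\setminus Q$ with $Q\subseteq J$. They satisfy
\[
z(\bar Q)=u-z(Q),\qquad u-|\bar Q\setminus S_s|=l+|Q\cup S_s|-n,\qquad\bar Q\cap B_b=B_b\setminus Q.
\]
Hence \eqref{u1}--\eqref{u5} for $\bar Q$ are \eqref{l1}--\eqref{last} for $Q$, side conditions included.

(ii) Let $a_s=u-|Q\setminus S_s|$, so that $a_i-a_0=a_3-a_k=|Q\cap B_i|$. For the four sets $K$ in the order stated, $\sum_{s\in K}a_s\lambda_s$ equals
\[
a_0\delta_0+(a_1-a_0)\delta_1+(a_2-a_0)\delta_2,\qquad a_1\delta_1+a_2\delta_2-a_0\delta_3,\qquad a_k\delta_k+(a_3-a_k)\delta_3,\qquad a_3\delta_3,
\]
as required. If $Q\cap B_i=\emptyset$, the third expression is $a_k\delta_k$, and adding $\lambda_0$ gives the $\delta$-terms of \eqref{u3}.
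\end{proof}

\begin{prop}\label{prop:valid}
Every point of $\bX$ satisfies \eqref{first}--\eqref{last}.
\end{prop}
\begin{proof}
Let $(\delta,z)\in\bX$, and let $s$ be the pattern of the support of $z$. Then $\lambda_s=1$, the other weights vanish, and \eqref{first}--\eqref{lastbasic} are immediate. For the rest we use Proposition~\ref{prop:form}. If $s\notin K$, then $F_K(Q)=z(Q)\le u$. If $s\in K$, then $F_K(Q)\le u$ because $z(Q)\le|Q\setminus S_s|$. The extra term $\lambda_0$ in \eqref{u3} matters only if $s=0$, and then the left-hand side is $z(Q)+1\le z(Q)+z(B_i)\le z(N)=u$.
\end{proof}

\section{A weighted rank inequality}\label{sec:rank}
For $Q\subseteq N$, let $t_s(Q)$ count the blocks that are required by $s$ and disjoint from $Q$, where blocks are distinguished by their indices. Define
\[
r_s(Q)=\min\big\{|Q\setminus S_s|,\ u-t_s(Q)\big\}.
\]
This is the natural bound on $|G\cap Q|$ for a set $G$ of $u$ elements that avoids $S_s$ and meets the required blocks. The system enforces the weighted average of these bounds.

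\begin{lem}\label{lem:rank}
If $(\delta,z)$ satisfies \eqref{first}--\eqref{last}, then every admissible $Q\subseteq N$ satisfies
\begin{equation}\label{rank}
z(Q)\le\sum_s\lambda_sr_s(Q).
\end{equation}
\end{lem}
\begin{proof}
We first record which term attains each minimum. Write $t_s=t_s(Q)$ and $g_s=|Q\setminus S_s|+t_s$, and let
\[
K=\begin{cases}\{s:g_s\le u\}&\text{if }g_0\le u,\\ \{s:g_s<u\}&\text{if }g_0>u.\end{cases}
\]
In both cases $r_s(Q)=|Q\setminus S_s|\le u$ for $s\in K$, and $r_s(Q)=u-t_s$ for $s\notin K$. So \eqref{rank} is the inequality
\begin{equation}\label{goal}
F_K(Q)+\sum_{s\notin K}t_s\lambda_s\le u.
\end{equation}
If $K$ contains all five patterns, then \eqref{rank} is the sum of \eqref{box} over $j\in Q$. Assume that it does not.

Let $e_b=1$ if $Q\cap B_b=\emptyset$ and $e_b=0$ otherwise, so that $(t_*,t_0,t_1,t_2,t_3)=(e_0,e_1+e_2,e_2,e_1,0)$. With $w_b=|Q\cap B_b|+e_b=\max\{1,|Q\cap B_b|\}$, we have
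\[
g_k=g_3+w_i,\qquad g_0=g_3+w_1+w_2,\qquad g_*=|Q\setminus S_0|+w_0\ge g_0-1.
\]
If $g_0\le u$, it follows that $K=\{0,1,2,3\}$. If $g_0>u$, it follows that $K$ is $\emptyset$, $\{3\}$, $\{k,3\}$ or $\{1,2,3\}$. In the last case $w_i=g_0-g_i\ge2$ for $i=1,2$, and so $e_1=e_2=0$. The following table therefore covers every possibility. Its second column comes from substituting the values of $t_s$ and the definition of $\mu_b$ in \eqref{cover}.
\begin{center}
\begin{tabular}{llll}
\toprule
$K$ & $\sum_{s\notin K}t_s\lambda_s$ & $I$ & inequality applied to $Q'$\\
\midrule
$\emptyset$ & $e_0\mu_0+e_1\mu_1+e_2\mu_2$ & $\{0,1,2\}$ & $z(Q')\le z(N)=u$\\
$\{3\}$ & $e_0\mu_0+e_1\mu_1+e_2\mu_2$ & $\{0,1,2\}$ & \eqref{u5}\\
$\{k,3\}$, with $e_i=0$ & $e_0\mu_0+e_k\mu_k$ & $\{0,k\}$ & \eqref{u4}\\
$\{k,3\}$, with $e_i=1$ & $e_0\mu_0+e_k\mu_k+\lambda_0$ & $\{0,k\}$ & \eqref{u3}\\
$\{1,2,3\}$ & $e_0\mu_0$ & $\{0\}$ & \eqref{u2}\\
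$\{0,1,2,3\}$ & $e_0\mu_0$ & $\{0\}$ & \eqref{u1}\\
\bottomrule
\end{tabular}
\end{center}
With $I$ as in the third column, let $Q'$ be the admissible set obtained from $Q$ by adding every block $B_b$ with $b\in I$ and $e_b=1$. These blocks lie in $S_s$ for every $s\in K$, so $Q'\setminus S_s=Q\setminus S_s$ for $s\in K$. Hence \eqref{cover} gives
\[
F_K(Q)+\sum_{b\in I}e_b\mu_b\le F_K(Q').
\]
The left-hand side of \eqref{goal} is thus at most $F_K(Q')$, or $F_K(Q')+\lambda_0$ in the fourth row. By Proposition~\ref{prop:form}, the inequality in the last column bounds this by $u$. Its side condition holds because $|Q'\setminus S_s|\le u$ for $s\in K$ and, in the fourth row, $Q'\cap B_i=\emptyset$.
\end{proof}

\section{The convex hull}\label{sec:hull}
We can now prove the main theorem of \cite{two}.

\begin{thm}[Chen, Dash and G\"unl\"uk \cite{two}]\label{thm:main}
For all $S_1,S_2\subseteq J$ and all integers $0\le l\le u$, the solution set of \eqref{first}--\eqref{last} equals $\conv(\bX)$.
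\end{thm}
\begin{proof}
One inclusion is Proposition~\ref{prop:valid}. For the other, let $(\delta,z)$ satisfy \eqref{first}--\eqref{last}. It suffices to find, for each $\alpha\in\R^J$, a point $(\delta,y)\in\conv(\bX)$ with the same $\delta$ and with $\alpha^Ty\ge\alpha^Tz$. Indeed, $(\delta,z)$ then satisfies every valid inequality $\alpha^Tz+\beta^T\delta\le\gamma$ of $\conv(\bX)$.

From now on we consider only patterns $s$ with $\lambda_s>0$. We have $r_s(N)\le u=z(N)$ and $r_s(\emptyset)\le0=z(\emptyset)$, so Lemma~\ref{lem:rank} forces $r_s(N)=u$ and $r_s(\emptyset)=0$. This means that $|N\setminus S_s|\ge u$, that the blocks required by $s$ are nonempty, and that there are at most $u$ of them.

Extend $\alpha$ by zeros on $D$, and order $N$ by nonincreasing $\alpha_j$. Build $G_s\subseteq N\setminus S_s$ by taking the first element of each required block, and then filling up to exactly $u$ elements with the earliest remaining elements of $N\setminus S_s$. The preceding paragraph shows that this is possible. The set $G_s\cap J$ has pattern $s$, and its size is between $u-|D|=l$ and $u$. Thus $(d^s,\chi^{G_s\cap J})\in\bX$, and the vector
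\[
y=\sum_s\lambda_s\chi^{G_s}\in\R^N
\]
satisfies $(\delta,y|_J)\in\conv(\bX)$ and $y(N)=u=z(N)$.

Let $Q$ be an initial segment of the order. If some element used to fill up $G_s$ lies outside $Q$, then $G_s$ contains all of $Q\setminus S_s$. Otherwise, $G_s\setminus Q$ consists of the first elements of those required blocks that are disjoint from $Q$, so $|G_s\cap Q|=u-t_s(Q)$. In either case $|G_s\cap Q|\ge r_s(Q)$. By Lemma~\ref{lem:rank}, $y(Q)\ge z(Q)$ for every admissible initial segment $Q$.

Finally, let $\theta_1>\cdots>\theta_p$ be the distinct values of $\alpha$ on $N$. Each set $Q_h=\{j\in N:\alpha_j\ge\theta_h\}$ is an initial segment, and it is admissible because $\alpha$ is constant on $D$. Therefore
\[
\sum_{j\in J}\alpha_j(y_j-z_j)=\sum_{j\in N}\alpha_j(y_j-z_j)=\theta_p\big(y(N)-z(N)\big)+\sum_{h=1}^{p-1}(\theta_h-\theta_{h+1})\big(y(Q_h)-z(Q_h)\big)\ge0.\qedhere
\]
\end{proof}

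\begin{rmk}
The cases $S_0=\emptyset$, $|S_3|>n-l$, $l=u$ and $S_1\subset S_2$ receive additional arguments in \cite{two}. None is needed here, because Lemma~\ref{lem:rank} gives weight zero to every pattern that cannot occur. For the same reason, the standing assumptions $u\ge2$ and $2\le|S_i|\le n-l$ of \cite{two} were not used.
\end{rmk}

\begin{rmk}
The common form also gives the separation result of \cite[Section 4]{two}. Proposition~\ref{prop:valid} did not use the side conditions $|Q\setminus S_s|\le u$, so they may be dropped without changing the polytope. At a point satisfying \eqref{first}--\eqref{lastbasic}, $F_K(Q)$ is a constant plus the sum over $j\in Q$ of the scores $z_j-\sum_{s\in K:\,j\notin S_s}\lambda_s$. It is maximized by taking the elements of positive score, omitting $B_i$ in the case of \eqref{u3}. This set is admissible, since all slack elements have the same score.
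\end{rmk}

\section{Conclusions}
We have derived the convex hull of the two-monomial CCMS from one weighted rank inequality and one greedy construction. The construction relies on two features: $\delta$ determines the weights of the patterns, and each pattern requires pairwise disjoint blocks. The particular shape of \eqref{u1}--\eqref{last} reflects the short list of sets $K$ in Lemma~\ref{lem:rank}. For larger families of monomials with the same two features, determining the corresponding list is a natural route to an explicit description.

\end{document}
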